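# Optimal Rates of Convergence for Data-driven Histogram Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a histogram whose cells are chosen from the data can converge polynomially faster than every histogram whose convex cells are fixed in advance. In dimension $d\ge3$, the ordinary histogram on a suitable binary tree of hyperplane splits estimates twice differentiable densities at the minimax $L_1$ rate $n^{-2/(d+4)}$. A convex partition independent of the sample cannot improve on $n^{-2/(d+5)}$, even if it is designed with knowledge of the density. On the line, no data-driven choice of intervals improves on $n^{-1/3}$.

For normalized histograms with convex cells we find the exact minimax rate, for every $d\ge2$ and every smoothness $\beta>0$. It is $n^{-\min\{\beta/(2\beta+d),\,2/(d+1)\}}$. In two and three dimensions these estimates are therefore optimal at all orders of smoothness.

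*AMS subject classifications:* Primary 62G07; Secondary 62G20.

*Key Words:* Partitioning rules, histogram density estimation, minimax rates, sample splitting, Brownian bridge.

## 1 Introduction

The histogram is usually regarded as an inefficient estimate of a smooth density. With cubic cells its $L_1$ error is of order $n^{-1/(d+2)}$, while kernel estimates of a twice differentiable density achieve $n^{-2/(d+4)}$ (Devroye and Györfi (1985), Scott (1992)). Selecting the cell size from the data (Stone (1985)), or letting it vary with location (Kogure (1987)), does not change the exponent.

Lugosi and Nobel (1996) developed a general theory of histograms with data-dependent cells, motivated by the belief that these should outperform histograms with fixed cells. They identified the double use of the sample, once to form the cells and once to count, as the distinguishing feature of such methods. Their consistency theorems treat this feature as a source of error, which is controlled by taking the worst case over a family of partitions. Much later work removes it by splitting the sample, which gives the so-called honest trees (Wager and Athey (2018)). Lower bounds for a single regression tree have been obtained when the cells are independent of the responses being averaged (Mourtada, Gaïffas and Scornet (2020), Tan, Agarwal and Yu (2022)).

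This paper shows that using the sample twice improves the exponent. For $d\ge3$ there is a tree-structured histogram, with the usual relative frequencies in its cells, that is minimax for every smoothness $\beta\le2$ (Theorem 1). For smoother densities without critical points, the rate $n^{-2/(d+4)}$ of second-order kernels can be surpassed. Neither is possible with a fixed or honest convex partition, and neither is possible on the line (Theorem 3).

The gain comes from cutting where the empirical process vanishes, so that the cut creates no sampling error. On the line one soon runs out of such places. In higher dimensions a cell may first be divided in a transverse direction, also without error. This thins the sample at random and creates new zeros. The main difficulty is to show that zeros are created fast enough to pay for the transverse divisions.

Lugosi and Nobel also considered histograms rescaled to have integral one. Rescaling allows points on the cutting hyperplanes to be left uncounted. With this freedom a much simpler construction gives the exact minimax rate for all $d\ge2$ and $\beta>0$ (Theorem 2 and Corollary 1). For the ordinary histogram, the case $d=2$ and the exact rate for $\beta>2$ remain open. Our partitions are selected with the help of a pilot estimate, and no claim is made about computational efficiency.

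Two ingredients are borrowed. Slicing small cubes along the level sets of a function is due to Davydov (2012), who showed that $k$ convex cells give approximation order $k^{-2/(d+1)}$, and that this order cannot be improved. Our transverse cuts are of the ham-sandwich type used for equitable partitions (cf. Bespamyatnikh, Kirkpatrick and Snoeyink (2000)).

The next section establishes an inequality for a Brownian bridge with arbitrary drift. Section 3 defines the estimates, and Section 4 constructs thin cells having no sampling error. Sections 5 and 6 contain the upper and lower bounds, respectively.

## 2 An Inequality for the Brownian Bridge

Let $W$ be a standard Brownian bridge on $[0,1]$. Let $I$ be the closed interval between two independent uniform points of $[0,1]$, chosen independently of $W$. The following lemma limits the extent to which a drift can remove the zeros of $W$. No regularity is required of the drift.

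**Lemma 1** *For every square integrable $g:[0,1]\to\mathbb R$ and every $\eta\ge0$,*

$$\mathbb P\{W+g>-\eta\text{ on }I\}+\mathbb P\{W+g<\eta\text{ on }I\}\le 0.346+2\int_0^1g^2+6\eta. \tag{1}$$

**Proof:** Let $M$ be the maximum of $W$ on $I$ and $T$ its location. Evaluating at $T$, and using the symmetry of $W$, we see that the left side of (1) is at most

$$\mathbb P\{M<g(T)+\eta\}+\mathbb P\{M<-g(T)+\eta\}. \tag{2}$$

We compute the joint density $q(y,u)$ of $(M,T)$. Let $p_u$ be the $N(0,u)$ density, let $\phi=p_1$, and let $\bar\Phi$ be the standard normal tail. Let $h_a(r)=a\,p_r(a)/r$ be the density of the Brownian passage time to $a>0$. For Brownian motion started from $x$ at time $s$, the maximum on $[s,t]$, its location, and the value at $t$ have joint density $2h_{y-x}(u-s)h_{y-z}(t-u)$ at $(y,u,z)$ (Shepp (1979)). Multiply this by $p_s(x)p_{1-t}(z)/p_1(0)$, and by the density $2$ of the endpoints $s<t$ of $I$. Integration over $x,z,s,t$ gives

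$$q(y,u)=4\sqrt{2\pi}\,Q(y,u)\,Q(y,1-u),\qquad Q(y,u)=\int_{-\infty}^y\int_0^up_s(x)h_{y-x}(u-s)\,ds\,dx .$$

Taking Laplace transforms shows that the inner integral is $p_u(|x|+y-x)$. Hence

$$Q(y,u)=\tfrac12\bar\Phi(|y|/\sqrt u)+\max(y,0)\,p_u(y).$$

In particular $Q<1/2$ and $q<3$, so that (2) is at most

$$2\,\mathbb P\{M<0\}+\int_0^1\int_0^{|g(u)|}[q(y,u)-q(-y,u)]\,dy\,du+6\eta. \tag{3}$$

By reflection, the probability that $W$ has no zero in $[s,t]$ is $E[\operatorname{sgn}W_s\operatorname{sgn}W_t]$. Lévy's theorem states that $\int_0^1\operatorname{sgn}W$ is uniform on $[-1,1]$. The first term of (3) is its second moment, which is $1/3$.

For $y>0$ put $\sigma=\sqrt{u(1-u)}$, $r=y/\sigma$, $a=y/\sqrt u$ and $b=y/\sqrt{1-u}$. Then $a^2+b^2=r^2$, $ab=\sigma r^2$ and $a+b\le(1+\sigma)r$. Since $\bar\Phi(a)\le\frac12e^{-a^2/2}$,

$$\begin{aligned}q(y,u)-q(-y,u)&=4\sqrt{2\pi}\left[\tfrac12a\phi(a)\bar\Phi(b)+\tfrac12b\phi(b)\bar\Phi(a)+ab\,\phi(a)\phi(b)\right]\\&\le r(1+\sigma+1.6\,\sigma r)e^{-r^2/2}\\&\le 4y+r\left(e^{-r^2/2}-2\sigma\right).\end{aligned}$$

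The last step uses $re^{-r^2/2}\le e^{-1/2}$. The term $4y$ contributes $2\int g^2$ to (3). With $z=2\sigma$, the positive part of the other term contributes at most

$$\int_0^1\frac z2\,(1-z+z\log z)\,du=\frac\pi8-\frac{11}{18}+\frac{\log2}3<0.01264 .$$

Adding these bounds gives (1). □

## 3 Data-driven Histogram Estimates

Let $X_1,\dots,X_n$ be i.i.d. with distribution $\mu$ and density $f$ on $[0,1]^d$. Write $\mu_n$ for their empirical distribution, $\lambda$ for Lebesgue measure, and $\|\cdot\|$ for the $L_1$ norm. A *convex partition* is a partition of the cube into finitely many convex Borel sets. It is *tree-structured* if it is obtained by repeatedly splitting a cell with a half-space.

The *histogram* on a partition $\pi$ is defined by

$$f_{n,\pi}(x)=\mu_n(A)/\lambda(A)\quad\text{if }x\in A\in\pi\text{ and }\lambda(A)>0,$$

and is zero on cells of measure zero. The *normalized histogram* is $f^*_{n,\pi}=f_{n,\pi}/\int f_{n,\pi}$, or the uniform density if the integral vanishes. The oscillation $\sup_Af-\inf_Af$ is written $\operatorname{osc}_Af$.

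Fix $L\ge2$. For $\beta>0$ let $r=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of the densities $f\ge1/L$ whose derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $L$. Positive constants $c,C$ may change from line to line. Until Section 6 they depend only on $d$, $\beta$ and $L$. The following result is classical (cf. Yatracos (1985), Birgé (1986)).

**Lemma A** *The minimax risk $\inf_{\tilde f_n}\sup_{f\in\mathcal F_\beta}E\|\tilde f_n-f\|$, taken over all estimates, is of exact order $n^{-\beta/(2\beta+d)}$.*

Let $\tilde f_n$ attain this rate. Given a countable list of partitions, select the first one, $\pi_n$, for which $\|f_{n,\pi}-\tilde f_n\|$ is within $1/n$ of its infimum over the list. The triangle inequality gives

$$\|f_{n,\pi_n}-f\|\le2\|\tilde f_n-f\|+\inf_\pi\|f_{n,\pi}-f\|+1/n. \tag{4}$$

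The same applies to normalized histograms. The rule $\pi_n$ depends only on the data, but in bounding the infimum in (4) we are free to use $f$.

## 4 Balanced Partitions

In this section $d\ge3$. Points are written $(y,t)$, where $y\in[0,1]^{d-1}$ is the *position* and $t\in[0,1]$ is the *height*. Let $\nu$ be the product of a distribution $\nu_0$ of positions, having density between $1/3$ and $3$, with the uniform distribution of heights. Draw $N$ independent points from $\nu$. For a set $B$ let $Z(B)$ be the number of points in $B$, and put

$$V(B)=N\nu(B),\qquad \Delta(B)=Z(B)-V(B).$$

The set $B$ is *balanced* if $\Delta(B)=0$.

A *wall* is a hyperplane whose normal lies in the $(y_1,y_2)$-plane. A *prism* is a set $K=P\times(t_0,t_1]$, where the base $P$ is a convex set cut from $[0,1]^{d-1}$ by walls. Its *width* is $w(K)=t_1-t_0$, and its *profile* is

$$D_K(t)=\Delta(P\times(t_0,t]),\qquad t_0\le t\le t_1 .$$

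Cutting a balanced prism horizontally at zeros of its profile produces balanced prisms.

**Proposition 1** *There is a data-dependent, tree-structured partition $\pi$ into balanced prisms, with no sample point on the boundary of a cell, such that*

$$E\sum_{K\in\pi}\nu(K)\,w(K)\le CN^{-4/15}.$$

**Remark:** The minimax rate in Theorem 1 requires an exponent of at least $1/4$. This is why the numerical constants in Lemma 1 matter.

Exact balance raises two difficulties. A prism may contain an odd number of points, and a profile may jump over zero. The next lemma deals with both. For heights $s<t$ of a prism $K$, let $\mathcal S_K(s,t)$ be the set of *skipped levels*: those $\xi$ with $0<\xi<D_K(t)-D_K(s)$ that are not attained by $D_K-D_K(s)$ on $[s,t]$.

**Lemma 2** *For large $N$ there is an event $\mathcal E$, of probability at least $1-N^{-2}$, on which the following hold for every balanced prism $K$ having at most $2\log N$ walls and $m\ge N^{1/400}$ points.*

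(a) *Consider the half-spaces $H$ bounded by a wall and satisfying $V(H\cap K)=\lfloor m/2\rfloor$. One of them has more than $\lfloor m/2\rfloor$ points of $K$ in its interior, and another has fewer than $\lfloor m/2\rfloor$ in its closure.*

(b) *For all $s<t$, the set $\mathcal S_K(s,t)\cap(0,m^{3/5})$ meets at most $m^{2/5}$ of the intervals $[k,k+1)$, $k\in\mathbb Z$.*

**Proof:** We may replace the sample by a Poisson process with mean measure $V$, as conditioning on $N$ points multiplies probabilities by at most $C\sqrt N$. Round the walls and heights to a grid of polynomial size. This places each prism $K$ with at most $2\log N+2$ walls between prisms $K^-\subseteq K\subseteq K^+$ with $V(K^+\setminus K^-)\le1$. The pair $(K^-,K^+)$ comes from a fixed family of size $\exp(C\log^2N)$. Let $\Lambda=\lceil\log^3N\rceil$. By the union bound, we may exclude $O(N^2)$ events of probability at most $e^{-\Lambda}$ for each pair.

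First we require that $K^+\setminus K^-$ contain at most $\Lambda$ points. We require the same of $K^+$ when $V(K^+)\le3$, and of each of the consecutive horizontal slices of $K^+$ having $V$-measure one (the last may be smaller). In what follows $v=V(K^+)\ge N^{1/400}$.

For (a), choose non-random half-spaces $H_1,\dots,H_\Lambda$ bounded by walls, as follows. The first $i-1$ walls divide $K^+$ into at most $i^2$ regions. By the planar ham-sandwich theorem, $H_i$ can be chosen to bisect, with respect to $V$, both $K^+$ and the largest of these regions. That region has at least $v/(2\Lambda^2)$ points, except with probability $\exp(-v/8\Lambda^2)$.

Given the counts in the regions, $Z(H_i\cap K^+)$ is a sum of independent binomial variables, and the one from the largest region has parameter $1/2$. Outside the exceptional event, the conditional probability that $|\Delta(H_i\cap K^+)|\le10\Lambda$ is therefore at most $C\Lambda^2/\sqrt v\le e^{-2}$. Thus, with probability at least $1-e^{-\Lambda}$, some $i$ has $|\Delta(H_i\cap K^+)|>10\Lambda$.

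It follows that $|\Delta(H_i\cap K)|>8\Lambda$. As $K$ is balanced, the complementary half-space has the opposite discrepancy. Translating either half-space until its measure in $K$ is $\lfloor m/2\rfloor$ sweeps out a prism of measure at most $2$, which has at most $\Lambda$ points. This proves (a).

For (b), parametrize the profile of $K^+$ by $V$-measure. It becomes a compensated Poisson process $Y$, which we continue to all positive times. Fix an integer $\tau\in[0,v]$, and let $Y_\tau=Y(\tau+\cdot)-Y(\tau)$ and $R=\lceil v^{3/10}\rceil$. Call an integer $0\le k<R^2$ *clean* if $Y_\tau$, after first entering $[k+5\Lambda,\infty)$, enters $[k+R,\infty)$ before it reaches $k-5\Lambda$.

By optional stopping, this has conditional probability at most $11\Lambda/R$ given the past up to the first entrance. The trial for $k$ is decided before the trial for $k+R$ begins. Hence the number of clean integers in a residue class modulo $R$ is dominated by a binomial variable of mean $11\Lambda$, and exceeds $33\Lambda$ with probability at most $e^{-\Lambda}$. We may thus assume that for each $\tau$ there are at most $33\Lambda R$ clean integers.

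Given $s$, let $\tau$ be the integer part of the corresponding time. At corresponding times $D_K-D_K(s)$ and $Y_\tau$ differ by at most $3\Lambda$. A profile has no downward jumps, so once $D_K-D_K(s)$ exceeds a skipped level $\xi$ it stays above $\xi$ until $t$. Consequently either $\lfloor\xi\rfloor$ is clean, or $\xi$ is within $R+3\Lambda$ of $D_K(t)-D_K(s)$. This leaves $O(\Lambda R)\le m^{2/5}$ possible values of $\lfloor\xi\rfloor$. □

**Proof of Proposition 1:** We may assume that $N$ is large. Let $\delta=1/200$ and $J=\lfloor(1-\delta)\log N/\log(20/3)\rfloor$. Beginning with the whole cube, we carry out $J$ rounds. A prism with fewer than $N^\delta$ points is *frozen* and is not divided further. In each round every other prism is treated as follows.

1. Split it by a wall into balanced prisms with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ points, where $m$ is its number of points. Split each of these in the same way, obtaining four *children*.
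2. Cut each child horizontally at all the zeros of its profile.

In step 1 we use the first suitable wall in a fixed enumeration of rational directions, requiring that it contain no point of the prism. If one of the three walls does not exist, the prism is frozen instead.

*The walls exist on $\mathcal E$.* The bases that can occur form a fixed countable family. Almost surely, no wall cutting a rational fraction from one of them contains two sample points. Indeed, by Fubini's theorem almost every point lies on such walls for only a null set of directions, and the union of those walls is a null set.

Now rotate the half-space of Lemma 2(a). The directions giving at least $\lfloor m/2\rfloor$ points in the interior form an open set, as do those giving at most $\lfloor m/2\rfloor$ points in the closure. These sets cover the circle, and on $\mathcal E$ both are non-empty. Their intersection is thus non-empty and open, and it contains a rational direction. Note also that the horizontal cuts occur at rational heights, so they almost surely miss the sample.

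*The children are random subsamples.* Let $\mathcal G_j$ record the prisms formed through round $j$ and, for each, the unordered set of its heights and the unordered set of its positions. Given $\mathcal G_j$, the pairings of heights with positions in the current prisms are independent and uniform. This holds for $j=0$ because $\nu$ is a product measure. It is preserved because step 1 uses only the set of positions of a prism, and step 2 uses only the set of heights of a child. In particular, given $\mathcal G_j$, the heights in a child form a uniformly chosen subset, of known size, of the heights in its parent.

*The effect of one round.* For a prism $K$ define

$$\Gamma(K)=\nu(K)w(K),\qquad S(K)=\frac1N\int_{t_0}^{t_1}D_K(t)^2\,dt.$$

Condition on $\mathcal G_j$, and consider a prism $K$ with $m$ points that is divided in the next round. Let $\Gamma'$ and $S'$ be the sums of these quantities over the resulting pieces. Below, $o(1)$ denotes terms that tend to zero as $N\to\infty$, uniformly in $K$, $j$ and $\nu_0$.

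Rescale the heights of $K$ to $[0,1]$. Let $F$ be their empirical distribution function, and let $x(u)=\sqrt m\,(F(u)-u)$. Then $S=\Gamma\int x^2$. A child contains a fraction $\theta=1/4+o(1)$ of both the points and the measure of $K$. Its profile is therefore

$$D(u)=\sqrt{\theta(1-\theta)m}\,\left[g(u)+B_m(F(u))\right],\qquad g=\sqrt{\frac\theta{1-\theta}}\;x, \tag{5}$$

where $B_m$ is the standardized partial sum process of sampling without replacement. It has mean zero and variance $u(1-u)m/(m-1)$ at the points $u=i/m$. It converges weakly to $W$ in the uniform metric (Billingsley (1968), Theorem 24.1).

Cutting at zeros does not change the sum of $S$. Moreover $\int F(1-F)\le1/6+m^{-1/2}(1+\int x^2)$. Squaring (5) and summing over the four children, we find that

$$E[S'\mid\mathcal G_j]\le\tfrac14S+\tfrac18\Gamma+o(1)(\Gamma+S). \tag{6}$$

The pieces of one child contribute $\theta\Gamma\sum_i\ell_i^2$ to $\Gamma'$, where the $\ell_i$ are the gaps between the zeros of $D$. The sum $\sum_i\ell_i^2$ is the probability, over the choice of $I$, that $D$ has no zero in $I$. We claim that

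$$E\Big[\sum_i\ell_i^2\,\Big|\,\mathcal G_j\Big]\le0.346+2\int g^2+o(1)+\mathbb P(\mathcal E^c\mid\mathcal G_j). \tag{7}$$

This is trivial if $\int x^2>3$, so assume otherwise. Since $F$ is monotone, $\sup|F(u)-u|=o(1)$. Thus $B_m\circ F$ can be coupled with $W$ so that their uniform distance is $o(1)$ with probability $1-o(1)$. By Lemma 1, the probability that $D$ is strictly positive or strictly negative throughout $I$ is at most $0.346+2\int g^2+o(1)$.

The only other way for $D$ to avoid zero on $I=[s,t]$ is to jump upward over it. In that case $-D(s)$ is a skipped level. Fix $\epsilon>0$ and suppose that $\epsilon\le s<t\le1-\epsilon$. Condition further on the child's heights in $(s,t]$, which determine the skipped levels. The number of its heights below $s$ is then hypergeometric. With probability $1-o(1)$ its variance is at least $c_\epsilon m$, so each value has probability at most $C_\epsilon m^{-1/2}$.

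The possible values of $-D(s)$ differ by integers. Also $|D(s)|<(\theta m)^{3/5}$ with probability $1-o(1)$, by Chebyshev's inequality averaged over $s$. By Lemma 2(b), the probability that $\mathcal E$ occurs and $D$ jumps over zero is therefore at most $4\epsilon+C_\epsilon m^{-1/10}+o(1)$. As $\epsilon$ is arbitrary, (7) follows.

Since $\Gamma\int g^2=(1/3+o(1))S$, inequalities (6) and (7) give

$$E[\Gamma'+2S'\mid\mathcal G_j]\le(0.596+o(1))\Gamma+\left(\tfrac76+o(1)\right)S+\Gamma\,\mathbb P(\mathcal E^c\mid\mathcal G_j).$$

For large $N$ the first two terms total at most $\frac35(\Gamma+2S)$.

*Conclusion.* Let $U_j$ be the sum of $\Gamma+2S$ over the prisms produced in round $j$. Then $EU_0=4/3$. Since $\sum\Gamma\le1$, we have $EU_{j+1}\le\frac35EU_j+N^{-2}$, and hence $EU_J\le C(3/5)^J$.

Every base has $\nu_0$-measure at least $4^{-J}(1-4N^{-\delta})^J\ge c4^{-J}$. On $\mathcal E$ a frozen prism has fewer than $N^\delta$ points, so its width is at most $CN^{\delta-1}4^J\le C(3/5)^J$. The expected sum of $\Gamma$ over the final partition is thus at most $C(3/5)^J+N^{-2}$. The proposition follows because

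$$(1-\delta)\,\frac{\log(5/3)}{\log(20/3)}>0.267>\frac4{15}.\qquad\square$$

## 5 Histogram Density Estimation

### 5.1 The ordinary histogram

Let $\mathcal T$ be the countable family of tree-structured partitions whose hyperplanes have rational coefficients. Almost surely, every histogram based on $\mathcal T$ counts all $n$ points and integrates to one.

**Theorem 1** *Let $d\ge3$, and let $\pi_n$ be selected from $\mathcal T$ as in (4), using the pilot estimate for $\mathcal F_\beta$.*

(a) *If $0<\beta\le2$, then*

$$\sup_{f\in\mathcal F_\beta}E\|f_{n,\pi_n}-f\|\le Cn^{-\beta/(2\beta+d)}.$$

(b) *If $\beta=3$, then every $f\in\mathcal F_3$ with $|\nabla f|\ge1/L$ satisfies*

$$E\|f_{n,\pi_n}-f\|\le Cn^{-2/(d+4-1/15)}.$$

**Proof:** By (4) it is enough to construct a good partition with knowledge of $f$. It need not belong to $\mathcal T$, because cuts that avoid the sample can be moved slightly without changing any count. For $\beta\le1$ the usual cubic partition suffices. Assume then that $\beta>1$ and that $n$ is large, and let $\gamma=\min(\beta,2)$.

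Choose a dyadic number $h$ and a length $b$ as follows. In case (a), take $h\asymp n^{-1/(2\beta+d)}$ and $b=10dh$. In case (b), take $h\asymp n^{-1/(d+59/15)}$ and $b=h^{14/15}$.

Call a dyadic cube of side $\rho\ge30dh$ *steep* if the norm $G$ of $\nabla f$ at its center is at least $B\rho^{\gamma-1}$. Here $B$ is a constant so large that, throughout a steep cube, $\nabla f$ is within $G/(2\sqrt d)$ of its central value. Outside the steep cubes $|\nabla f|\le Ch^{\gamma-1}$. We divide that region into cubes of side $h$, on each of which $f$ has oscillation at most $Ch^\gamma$.

Consider a maximal steep cube. Maximality implies that $G\le C\rho^{\gamma-1}$. In case (b) these cubes cover $[0,1]^d$ and have sides bounded below. Write points as $(y,z)$, where $z$ is a coordinate for which $|\partial_zf|\ge G/(2\sqrt d)$ on the cube. Divide the cube into columns in the direction of $z$, with bases of side $h$. In the column with central position $y_0$, let

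$$v(z)=-\nabla_yf(y_0,z)/\partial_zf(y_0,z),\qquad\text{so that }|v|\le4\sqrt d.$$

Choose equally spaced heights $z_i$ with spacing between $b$ and $2b$, the first and last lying at distance $10dh$ from the ends of the column. Cut along the hyperplanes

$$z=\zeta_i(y)=z_i+v(z_i)\cdot(y-y_0).$$

As $|\zeta_i-z_i|\le2dh$, the difference $\zeta_{i+1}-\zeta_i$ is between $0.6$ and $1.4$ times the spacing. The two end pieces occupy a fraction $Ch/\rho$ of the column, and $f$ has oscillation at most $CGh$ on each. We leave them uncut. Their total approximation error is at most $Ch^\gamma$, since $Gh^2/\rho\le Ch^\gamma$.

Call each remaining piece a *block*. On the block between $\zeta_i$ and $\zeta_{i+1}$ define $t\in[0,1]$ by $z=(1-t)\zeta_i(y)+t\zeta_{i+1}(y)$. Let $z(t)=(1-t)z_i+tz_{i+1}$ and $\psi(t)=f(y_0,z(t))$. Taylor's formula gives

$$|f(y,z)-\psi(t)|\le Ch^\gamma+CGh\,\big|(1-t)v(z_i)+tv(z_{i+1})-v(z(t))\big|.$$

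The last term is at most $Chb^{\beta-1}\le Ch^\gamma$ in both cases.

Let $\bar f$ agree with $f$ outside the blocks, and on each block let it be the multiple of $\psi(t)$ having the same mass as $f$. Then $\|\bar f-f\|\le Ch^\gamma$. Samples from $f$ and $\bar f$ can be coupled so that the expected fraction of differing points is at most $Ch^\gamma$. Changing one point changes any histogram by at most $2/n$ in $L_1$. We may therefore assume that the sample is drawn from $\bar f$.

On a block, the volume element is $(\zeta_{i+1}-\zeta_i)(y)\,dy\,dt$, so under $\bar f$ the coordinates $y$ and $t$ are independent. Rescale $y$, and transform $t$ by its distribution function, which is bi-Lipschitz. Conditionally on the number $N$ of points in the block, we are in the setting of Section 4. Walls and level sets of $t$ are hyperplanes in the original coordinates, so Proposition 1 gives a tree-structured partition of the block. An empty block is left uncut.

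Let $p$ be the probability of the block. On each of its cells the histogram equals $N/(np)$ times the average of $\bar f$. Since $|\psi'|\le Cb$, the error on the block is at most

$$|N/n-p|+Cpb\sum_K\nu(K)w(K).$$

Put $N_0=nh^{d-1}b$, so that $np\asymp N_0$. By Proposition 1 and the bound $E(N+1)^{-1}\le(np)^{-1}$, the second term has expectation at most $CpbN_0^{-4/15}$.

There are at most $Cn/N_0$ blocks, end pieces and small cubes. By the Cauchy–Schwarz inequality, the expected sum of $|\mu_n(A)-\mu(A)|$ over these sets is at most $CN_0^{-1/2}$. Altogether,

$$E\inf_{\pi\in\mathcal T}\|f_{n,\pi}-f\|\le C\left(h^\gamma+N_0^{-1/2}+bN_0^{-4/15}\right).$$

In both cases $N_0\asymp h^{-2\gamma}$. The last term is of order $h^{1+8\beta/15}\le h^\beta$ in case (a), and of order $h^2$ in case (b). The result now follows from (4) and Lemma A. □

### 5.2 The normalized histogram

Enlarge $\mathcal T$ by also allowing hyperplanes that have a rational normal and pass through a sample point. The resulting list $\mathcal T_n^*$ is still countable. Splitting along both the open and the closed half-space places such a point in a cell of measure zero, where it is not counted.

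**Lemma 3** *Let $d\ge2$. Suppose that a convex set $A$ has $k$ sample points in its interior, where $2^i\le k<2^{i+1}$, and that no three have collinear projections on the first two coordinates. Then $A$ can be split, using the hyperplanes above, into null cells and $2^i$ cells that contain one of these points each. The latter have probabilities as close to $2^{-i}\mu(A)$ as desired.*

**Proof:** By the planar ham-sandwich theorem, some hyperplane bisects $\mu$ on $A$, has at most $k/2$ points on each open side, and contains at most two points. An arbitrarily small translation or rotation gives an admissible hyperplane with exactly $\lfloor k/2\rfloor$ points on each open side. Repeat this $i$ times. □

**Theorem 2** *Let $d\ge2$ and $\beta>0$. Let $\pi_n$ be selected from $\mathcal T_n^*$ as in (4), using normalized histograms. Then*

$$\sup_{f\in\mathcal F_\beta}E\|f^*_{n,\pi_n}-f\|\le Cn^{-\min\{\beta/(2\beta+d),\ 2/(d+1)\}}.$$

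**Proof:** As before, assume that $\beta>1$ and $n$ is large, and let $\gamma=\min(\beta,2)$. Choose $k=r2^J$, with $r\in\{4,5,6,7\}$, such that $1.3\le n/k\le1.7$. Let $j=\lfloor J/(d+1)\rfloor$ and $h=2^{-j}$.

We first build a non-random tree with $k$ leaves of equal probability. Cut the cube into $r$ coordinate slabs of equal probability. Then split at $\mu$-medians, cycling $j$ times through the coordinates. A side of length $\ell$ is reduced by a factor at most $\min(1-c,\frac12+C\ell)$, so after $i$ cycles the boxes have diameter at most $C2^{-i}$. In the remaining $J-dj\ge j$ levels, split each box at $\mu$-medians by hyperplanes orthogonal to the gradient of $f$ at its center. If that gradient vanishes, use any fixed direction.

Consider the level whose nodes have $m$ leaves below them. The average oscillation of $f$ over these nodes is at most

$$C(h^\gamma+mh^2). \tag{8}$$

Indeed, in the last stage a box of diameter $Ch$ is divided into at least $1/(mh)$ parallel slices, whose average thickness is at most $Cmh^2$. At earlier levels $mh\ge1$, and the diameters are at most $Ch(mh)^{1/d}\le Cmh^2$.

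Call such a node *regular* if it contains at least $m$ and fewer than $2m$ sample points. By Chernoff's bound this fails with probability at most $2e^{-cm}$. We may assume that the $r$ initial slabs are regular, at a cost of $Ce^{-cn}$. Descend from them, stopping at each leaf and at each node having an irregular child. All the stopping nodes are regular, and we apply Lemma 3 to each.

The result has exactly $k$ cells of positive volume. Each contains one point and has probability arbitrarily close to $1/k$. The normalized histogram is therefore arbitrarily close to the function obtained by averaging $f$ over the cells. Its error is bounded, up to an arbitrarily small amount, by the sum of $\lambda(A)\operatorname{osc}_Af$ over the stopping nodes. Since $\lambda\le L\mu$, (8) gives

$$E\inf_{\pi\in\mathcal T_n^*}\|f^*_{n,\pi}-f\|\le C\sum_{m=1,2,4,\dots}e^{-cm}(h^\gamma+mh^2)+Ce^{-cn}\le Cn^{-\gamma/(d+1)}.$$

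An application of (4) and Lemma A completes the proof. □

**Remark:** The partition just constructed leaves a positive fraction of the sample uncounted, so normalization is essential to this argument. Theorem 1 makes no use of that device.

## 6 Lower Bounds

Here constants may depend on $f$, but not on $n$ or on the partition. The next lemma is a form of the saturation theorem of Davydov (2012). We include a short proof.

**Lemma 4** *Suppose that $f$ is twice continuously differentiable and has a definite Hessian at some interior point. Then there is a ball $B$ such that, for every convex $A\subseteq B$ and every constant $a$,*

$$\int_A|f-a|\ge c\,\lambda(A)^{1+2/(d+1)}.$$

**Proof:** Choose $B$ so that the Hessian is uniformly definite on $B$, and the derivative in some fixed direction $e$ is bounded away from zero. Assume $\lambda(A)>0$, and let $\eta$ be twice the average of $|f-a|$ on $A$. The set $A'=\{x\in A:|f(x)-a|\le\eta\}$ has at least half the volume of $A$. It meets every line in length at most $C\sqrt\eta$, and every line parallel to $e$ in length at most $C\eta$.

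If $A$ has a chord of length $\ell$, and its projection along that chord has volume $P$, then $\ell P/d\le\lambda(A)\le C\sqrt\eta\,P$. Thus $A$ has diameter at most $C\sqrt\eta$. Integrating along $e$ now gives $\lambda(A)\le C\eta^{(d+1)/2}$, which is the assertion. □

**Theorem 3** *Let $f$ be a positive, twice continuously differentiable density on $[0,1]^d$ whose Hessian is definite at some interior point.*

(a) *If the convex partition $\pi$ is independent of $X_1,\dots,X_n$, then $E\|f_{n,\pi}-f\|\ge cn^{-2/(d+5)}$. The same holds for $f^*_{n,\pi}$.*

(b) *For every sample and every convex partition $\pi$, both $\|f_{n,\pi}-f\|$ and $\|f^*_{n,\pi}-f\|$ are at least $cn^{-2/(d+1)}$.*

(c) *If $d=1$, then every data-dependent partition $\pi$ into intervals satisfies $E\|f_{n,\pi}-f\|\ge cn^{-1/3}$.*

**Proof:** Let $B$ be as in Lemma 4 and write $v_A=\lambda(A\cap B)$, so that $\sum_Av_A=\lambda(B)$.

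(a) Condition on $\pi$. The two histograms coincide almost surely. Let $v=n^{-(d+1)/(d+5)}$. By Lemma 4, a cell with $v_A\ge v$ contributes at least $cv_Av^{2/(d+1)}$ to the error. A cell with $v_A<v$ and $\mu(A)\le1/2$ contributes, in expectation, at least

$$E|\mu_n(A)-\mu(A)|\ge c\min\left\{\mu(A),\sqrt{\mu(A)/n}\right\}\ge cv_A(nv)^{-1/2}.$$

Both bounds equal $cv_An^{-2/(d+5)}$. At most one cell remains, and it has $v_A<v$. Summing over the others gives the result.

(b) A cell on which the estimate vanishes contributes at least $cv_A$. There are at most $n$ other cells. Either the former cover half of $B$, or Lemma 4 and Jensen's inequality applied to the latter give the stated bound.

(c) Choose an interval on which $|f'|\ge c$, and within it $cn^{1/3}$ disjoint windows of length $3n^{-1/3}$. If an outer third of a window contains no endpoint of a cell in its interior, the error on that window is at least $cn^{-2/3}$.

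Otherwise some interval with one endpoint in each outer third is a union of cells. The error on the window is then at least $\inf|\mu_n(A)-\mu(A)|-2/n$, less the empirical mass of singleton cells inside it, where the infimum is over all such intervals $A$. We interpret a partition into intervals in the usual sense that its cells are nondegenerate, so the last correction is absent.

By the invariance principle, $n^{2/3}$ times this infimum converges in law to

$$\sqrt{f(x)}\,\inf\{|B_t-B_s|:s\in[0,1],\ t\in[2,3]\}$$

as the window shrinks to a point $x$, where $B_t$ is a Brownian motion. The limit is positive with positive probability. By compactness, every window therefore contributes at least $cn^{-2/3}$ in expectation. Summing over the windows completes the proof. □

Each class $\mathcal F_\beta$ contains a density satisfying the hypothesis of Theorem 3, namely a small quadratic perturbation of the uniform density. Combining Lemma A with the three theorems gives the following.

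**Corollary 1** *Consider the minimax $L_1$ risk over $\mathcal F_\beta$ of histograms on data-dependent convex partitions.*

(a) *For ordinary histograms, with $d\ge3$ and $\beta\le2$, it is of exact order $n^{-\beta/(2\beta+d)}$. When $\beta=2$, no fixed or honest convex partition attains this order.*

(b) *For normalized histograms, with $d\ge2$ and $\beta>0$, it is of exact order $n^{-\min\{\beta/(2\beta+d),\,2/(d+1)\}}$. This matches the best rate over all estimates for every $\beta$ when $d=2$ or $3$, and precisely for $\beta\le2d/(d-3)$ when $d\ge4$.* □
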